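# A Sharp Threshold for Following the Central Path of Non-Cartesian $P_*(\kappa)$-LCP Over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** On an irreducible symmetric cone, the Cartesian $P_*(\kappa)$ property is just monotonicity. We determine how far interior-point methods can go without the Cartesian restriction. We use a class $P_*(\kappa,\tau)$, where $\tau\le\kappa$ is the handicap allowed inside one irreducible factor; $\tau=0$ is the Cartesian class. Let
$$\chi_*(\tau)=\left(\frac{\sqrt{1+4\tau}+1}{\sqrt{1+4\tau}-1}\right)^2 .$$
Suppose that a central point is given, and that the centers on the relevant parameter interval have blockwise condition number at most a fixed $\chi_0$. If $\chi_0<\chi_*(\tau)$, the barrier parameter can be halved in $O((1+\kappa)\sqrt r)$ Newton steps, where $r$ is the rank. If $\chi_0>\chi_*(\tau)$, the same task is PPAD-hard, already on one semidefinite cone. If instead $\lambda_{\max}(x)\lambda_{\max}(s)\le R$ at the centers, the method reaches a complementarity gap of $5\tau^2R$. For $0<\tau\le1$, no polynomial-time algorithm of any kind improves this guarantee by more than an absolute constant factor, unless PPAD is solvable in polynomial time.

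**Keywords** Linear complementarity problem · Symmetric cone · $P_*(\kappa)$ property · Central path · Interior-point method · PPAD

## 1 Introduction

Euclidean Jordan algebras give a common language for interior-point methods (IPMs) over the orthant, the second-order cone and the semidefinite cone [1, 2]. Over the orthant, Kojima et al. [3] showed that these methods reach well beyond monotone problems, to the $P_*(\kappa)$-matrices. We ask how much of this survives on the other symmetric cones.

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ be a product of simple Euclidean Jordan algebras, with rank $r$, identity $e$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A:\mathcal J\to\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) is
$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$
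A pair satisfying the first two conditions is called *feasible*.

The usual nonmonotone hypothesis is the Cartesian $P_*(\kappa)$ property of Luo and Xiu [4]. It imposes the inequality of [3] on the $N$ numbers $\langle u^{(\nu)},\mathcal A(u)^{(\nu)}\rangle$. For $N=1$ it says that $\mathcal A$ is monotone, whatever the value of $\kappa$. The literal translation of [3] would instead use the $r$ eigenvalues $\lambda_i$ of $u\circ\mathcal A(u)$:
$$(1+4\kappa)\sum_{\lambda_i>0}\lambda_i+\sum_{\lambda_i<0}\lambda_i\ge0\qquad\text{for all }u\in\mathcal J. \tag{2}$$

One definition covers both conditions. Write $x\preceq y$ for $y-x\in\mathcal K$, and for $x\in\operatorname{int}\mathcal K$ put
$$\chi(x):=\max_{1\le\nu\le N}\frac{\lambda_{\max}(x^{(\nu)})}{\lambda_{\min}(x^{(\nu)})}.$$
For $0\le\tau\le\kappa$, we say that $\mathcal A$ has the *$P_*(\kappa,\tau)$ property* if for every $u\in\mathcal J$ there is a weight $d$ with
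$$e\preceq d\preceq(1+4\kappa)e,\qquad \chi(d)\le1+4\tau, \tag{3}$$
such that $\langle d,u\circ\mathcal A(u)\rangle\ge0$. Maximizing over $d$ shows that $P_*(\kappa,0)$ is the Cartesian property and that $P_*(\kappa,\kappa)$ is (2).

For $\tau=0$, Zangiabadi, Sayadi Shahraki and Mansouri [5] gave a large-update method with $O((1+2\kappa)\sqrt r\log r\log(r/\varepsilon))$ iterations; see also [6, 7]. Their paper is our starting point. Over the orthant, Ma, Végh and Vladu [8] recently reduced the dependence on $\kappa$ to a square root, and E.-Nagy and Végh [9] reduced $\kappa$ by rescaling. None of these analyses allows a handicap inside a factor.

Non-Cartesian P-properties were introduced by Gowda and Song [10] and by Gowda, Sznajder and Tao [11], who showed that they give existence of solutions but not uniqueness. By compactness, every map with the Jordan P-property of [11] satisfies (2) for some $\kappa$. Chua and Yi [12] studied a continuation method under another P-type condition, and Chi, Gowda and Tao [13] proved existence results for weighted problems. We know of no published iteration bound under (2).

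We show that the handicap between factors costs time, while the handicap inside a factor limits accuracy. A *$\mu$-center* is a feasible pair with $x\in\operatorname{int}\mathcal K$ and $s=\mu x^{-1}$. Put
$$\chi_*(\tau):=\left(\frac{\sqrt{1+4\tau}+1}{\sqrt{1+4\tau}-1}\right)^2,\qquad \chi_*(0):=\infty .$$
Assume that $\mathcal A$ has the $P_*(\kappa,\tau)$ property and that a $\mu^0$-center is given. We prove the following.

1. Fix $\tau$ and $1\le\chi_0<\chi_*(\tau)$. If all centers with parameter in $[\bar\mu,\mu^0]$ satisfy $\chi(x)\le\chi_0$, an approximate $\bar\mu$-center is found in $O((1+\kappa)\sqrt r\log(2\mu^0/\bar\mu))$ Newton steps (Theorem 2).
2. Fix a rational $\tau>0$ and $\chi_0>\chi_*(\tau)$. Then the same task is PPAD-hard, even for $\kappa=\tau$, $\bar\mu=\mu^0/2$ and one real semidefinite cone (Theorem 3).
3. If all centers with $\mu\le\mu^0$ satisfy $\lambda_{\max}(x)\lambda_{\max}(s)\le R$, the method reaches any positive gap $\varepsilon\ge5\tau^2R$, in the sense of (5) below (Corollary 1). For $0<\tau\le1$, reaching the gap $c\tau^2R$ is PPAD-hard, where $c>0$ is an absolute constant (Theorem 4). This lower bound also covers algorithms that ignore the central path.

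Our dependence on $\kappa$ is the classical linear one, and we do not improve on [8] over the orthant.

The upper bound rests on an inequality of Duffin and Schaeffer for entire functions. For the matching lower bound, we show that beyond $\chi_*(\tau)$ a $2\times2$ block can act exactly as a logarithmic barrier with a negative weight.

## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras and Symmetric Cones

The following facts are in [14]. We use $\langle x,y\rangle=\mathbf{Tr}(x\circ y)$ and the associated norm. The operators $L(x)y:=x\circ y$ and $P(x):=2L(x)^2-L(x^2)$ are self-adjoint, and $\|L(x)\|=\max_i|\lambda_i(x)|$. One has $P(P(x)y)=P(x)P(y)P(x)$. For $x\in\operatorname{int}\mathcal K$, the operator $P(x)^{1/2}=P(x^{1/2})$ maps $\mathcal K$ onto itself, and the derivative of $x\m​apsto x^{-1}$ is $-P(x)^{-1}$.

A Jordan frame of $x$ gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. The operator $P(x)$ acts on $\mathcal J_{ij}$ as multiplication by $\lambda_i(x)\lambda_j(x)$. Moreover, $\mathcal J_{ij}\circ\mathcal J_{kl}=\{0\}$ when $\{i,j\}\cap\{k,l\}=\emptyset$.

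**Theorem 1** (Duffin and Schaeffer [15]; see [16, Section 6.2]) *Let $f$ be an entire function of exponential type at most $a$. If $f$ is real on the real axis and $|f|\le1$ there, then $|f(\zeta)|\le\cosh(a\operatorname{Im}\zeta)$ for all $\zeta\in\mathbb C$.*

For $t\ge1$ put $\rho(t):=\frac12(\sqrt t+1/\sqrt t)$. This function is increasing, and $\rho(bt)\le\sqrt b\,\rho(t)$ for $b\ge1$.

**Lemma 1** *Let $N=1$, $x\in\operatorname{int}\mathcal K$ and $-e\preceq g\preceq e$. Put $\Gamma:=P(x)^{1/2}L(g)P(x)^{-1/2}$. Then*
$$|\langle w,\Gamma w\rangle|\le\rho(\chi(x))\|w\|^2\quad(w\in\mathcal J),\qquad \|\Gamma\|\le2\rho(\chi(x)).$$

*Proof* Extend the inner product to a Hermitian product on $\mathcal J\otimes\mathbb C$, linear in the second argument. For a unit vector $w$ with Peirce components $w_{ij}$, set
$$f(\zeta):=\langle w,P(x)^{\mathrm i\zeta}L(g)P(x)^{-\mathrm i\zeta}w\rangle=\sum_{i\le j,\ k\le l}\left(\frac{\lambda_i\lambda_j}{\lambda_k\lambda_l}\right)^{\mathrm i\zeta}\langle w_{ij},L(g)w_{kl}\rangle,$$
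where the $\lambda_i$ are the eigenvalues of $x$.

Since $\langle u,g\circ v\rangle=\langle g,u\circ v\rangle$ for real $u,v$, a term vanishes unless $\{i,j\}$ meets $\{k,l\}$. In the remaining terms one eigenvalue cancels. Hence $f$ has exponential type at most $\log\chi(x)$.

For real $\zeta$ the operator $P(x)^{\mathrm i\zeta}$ is unitary, so $f(\zeta)$ is real and $|f(\zeta)|\le\|L(g)\|\le1$. Theorem 1 at $\zeta=-\mathrm i/2$ gives $|\langle w,\Gamma w\rangle|\le\rho(\chi(x))$. On a complex Hilbert space, the norm of an operator is at most twice its numerical radius. This gives the second bound. □

### 2.2 Products of Simple Algebras

For general $N$, the operators $L(x)$ and $P(x)$ are block diagonal. Define
$$\sigma:=\frac{2\tau}{1+2\tau},\qquad \eta(x):=1-\sigma\rho(\chi(x)).$$
For $\tau>0$ we have $\rho(\chi_*(\tau))=1/\sigma$. Thus, for all $\tau\ge0$,
$$\eta(x)>0\iff\chi(x)<\chi_*(\tau). \tag{4}$$

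**Lemma 2** *Let $d$ satisfy (3), and let $x\in\operatorname{int}\mathcal K$ with $\eta(x)>0$. There are numbers $\beta_\nu\in[1,1+4\kappa]$ such that the blocks of $W:=P(x)^{1/2}L(d)P(x)^{-1/2}$ satisfy*
$$\langle w,W_\nu w\rangle\ge\beta_\nu\eta(x)\|w\|^2\quad(w\in\mathcal J_\nu),\qquad\|W_\nu\|\le3\beta_\nu .$$

*Proof* Let $\beta_\nu$ be the mean of the two extreme eigenvalues of $d^{(\nu)}$. By (3), $d^{(\nu)}=\beta_\nu(e^{(\nu)}+\sigma g)$ with $-e^{(\nu)}\preceq g\preceq e^{(\nu)}$. So $W_\nu=\beta_\nu(I+\sigma\Gamma)$. Apply Lemma 1 and use $\sigma\rho(\chi(x))<1$. □

**Lemma 3** *Let $x\in\operatorname{int}\mathcal K$ and $(1-a)x\preceq x'\preceq(1+a)x$, where $0\le a\le\frac12$. If $\eta(x)\ge0$, then $\eta(x')\ge\eta(x)-2a$. If $\eta(x')\ge0$, then $\eta(x)\ge\eta(x')-2a$.*

*Proof* The numbers $\chi(x)$ and $\chi(x')$ differ by a factor of at most $(1+a)/(1-a)$. Their images under $\rho$ therefore differ by a factor of at most $\sqrt{(1+a)/(1-a)}\le1+2a$. □

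## 3 Interior-Point Algorithm for $P_*(\kappa,\tau)$-SCLCPs

In Sections 3 and 4, $\mathcal A$ has the $P_*(\kappa,\tau)$ property.

### 3.1 Central Path for $P_*(\kappa,\tau)$-SCLCPs

For $\tau>0$ there may be several $\mu$-centers (Remark 2). Below the threshold there is at most one.

**Proposition 1** *For each $\mu>0$, at most one $\mu$-center satisfies $\chi(x)<\chi_*(\tau)$.*

*Proof* Suppose that $x$ and $x+u$ are two such centers, with $u\ne0$, and put $x_t:=x+tu$. Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, $\chi(x_t)<\chi_*(\tau)$ for $0\le t\le1$. Moreover,
$$\mathcal A(u)=\mu\left((x+u)^{-1}-x^{-1}\right)=-\mu\int_0^1P(x_t)^{-1}u\,dt.$$
Let $d$ satisfy (3). Lemma 2, applied to $w=P(x_t)^{-1/2}u$, gives $\langle d,u\circ P(x_t)^{-1}u\rangle>0$. Hence $\langle d,u\circ\mathcal A(u)\rangle<0$ for every such $d$, a contradiction. □

For a feasible pair we measure accuracy, and proximity when $x\in\operatorname{int}\mathcal K$, by
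$$\operatorname{gap}(x,s):=\lambda_{\max}\!\left(P(x^{1/2})s\right),\qquad\delta(x,s;\mu):=\left\|e-\tfrac1\mu P(x^{1/2})s\right\|. \tag{5}$$
Over the orthant the gap is $\max_ix_is_i$. In general,
$$\operatorname{gap}(x,s)\le\langle x,s\rangle\le r\operatorname{gap}(x,s),\qquad \operatorname{gap}(x,s)\le(1+\delta(x,s;\mu))\mu.$$

### 3.2 Search Directions

Newton's method for the equation $s=\mu x^{-1}$ gives
$$\Delta s=\mathcal A(\Delta x),\qquad\Delta s+\mu P(x)^{-1}\Delta x=\mu x^{-1}-s. \tag{6}$$
This is the classical primal step of [17], which is also used in [8]. Put
$$dx:=P(x)^{-1/2}\Delta x,\qquad ds:=\tfrac1\mu P(x)^{1/2}\Delta s,\qquad z:=e-\tfrac1\mu P(x)^{1/2}s .$$
The second equation of (6) becomes $dx+ds=z$, where $\|z\|=\delta(x,s;\mu)$.

### 3.3 The Algorithm

Choose $\chi_0$ with $1\le\chi_0<\chi_*(\tau)$, and set
$$\eta_0:=1-\sigma\rho(\chi_0),\quad\omega:=\frac{6\sqrt{1+4\kappa}}{\eta_0},\quad\delta_0:=\frac1{4\omega^2},\quad\theta:=\frac{\delta_0}{4\sqrt r}. \tag{7}$$

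> **Input:** $0<\bar\mu<\mu^0$ and a strictly feasible pair $(x^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le\delta_0$ and $\chi(x^0)\le\chi_0$.
>
> $x:=x^0$; $s:=s^0$; $\mu:=\mu^0$;
>
> **while** $\mu>\bar\mu$ and $\eta(x)\ge\frac23\eta_0$ **do**
>
> $\qquad$ solve (6); $x:=x+\Delta x$; $s:=s+\Delta s$;
>
> $\qquad\mu:=\max\{(1-\theta)\mu,\bar\mu\}$;
>
> **end**

**Fig. 1** Path following up to the threshold

## 4 Analysis and Complexity of the Algorithm

We first bound one Newton step, then locate an exact center near each iterate, and finally count the iterations.

### 4.1 Effect of a Newton Step

**Lemma 4** *If $\eta(x)>0$, then (6) has a unique solution, and*
$$\|dx\|\le\frac{3\sqrt{1+4\kappa}}{\eta(x)}\,\delta(x,s;\mu).$$

*Proof* Given a solution, choose a weight $d$ for $u=\Delta x$. Then
$$0\le\langle d,\Delta x\circ\Delta s\rangle=\mu\langle dx,W(z-dx)\rangle .$$
By Lemma 2,
$$\eta(x)\sum_\nu\beta_\nu\|dx^{(\nu)}\|^2\le3\sum_\nu\beta_\nu\|dx^{(\nu)}\|\,\|z^{(\nu)}\|.$$
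The Cauchy–Schwarz inequality and $1\le\beta_\nu\le1+4\kappa$ give the bound. The same argument with $z=0$ shows that the square system (6) is nonsingular. □

**Lemma 5** *If $\|dx\|<1$, then $(x_+,s_+):=(x+\Delta x,s+\Delta s)$ is strictly feasible and $\delta(x_+,s_+;\mu)\le\|dx\|^2$.*

*Proof* We have $x_+=P(x)^{1/2}(e+dx)$ and $s_+=\mu P(x)^{-1/2}(e-dx)$. Both lie in $\operatorname{int}\mathcal K$. Let $\lambda_i$ be the eigenvalues of $dx$. Since $P(x_+)=P(x)^{1/2}P(e+dx)P(x)^{1/2}$,
$$\begin{aligned}\delta(x_+,s_+;\mu)^2&=r-\tfrac2\mu\langle x_+,s_+\rangle+\tfrac1{\mu^2}\langle s_+,P(x_+)s_+\rangle\\&=\sum_i\left(1-2(1-\lambda_i^2)+(1-\lambda_i^2)^2\right)=\sum_i\lambda_i^4\le\|dx\|^4.\qquad\square\end{aligned}$$

### 4.2 Distance to the Central Path

**Lemma 6** *Let $\delta(x,s;\mu)\le\delta_0$ and $\eta(x)\ge\frac23\eta_0$. Then the Newton step is strictly feasible and $\delta(x_+,s_+;\mu)\le\delta_0/4$. Moreover, there is a $\mu$-center $(x^*,s^*)$ with $\eta(x_+)\ge\eta(x^*)-\eta_0/9$.*

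*Proof* Repeat the Newton step with $\mu$ fixed. Let $x_0=x,\ x_1=x_+,\dots$ be the iterates, and put $a_k:=\|dx_k\|$.

If $\eta(x_k)\ge\eta_0/2$ and the current proximity $\delta$ is at most $\delta_0$, Lemmas 4 and 5 give $a_k\le\omega\delta$ and a new proximity of at most $\omega^2\delta^2\le\delta/4$. As long as this holds,
$$a_k\le4^{-k}\omega\delta_0\le4^{-k}\eta_0/24,\qquad\text{so}\qquad\sum_ka_k\le\eta_0/18 .$$
Since $(1-a_k)x_k\preceq x_{k+1}\preceq(1+a_k)x_k$, Lemma 3 gives $\eta(x_{k+1})\ge\frac23\eta_0-\frac19\eta_0>\eta_0/2$. By induction, these estimates hold for all $k$.

The iterates lie between two fixed positive multiples of $x$, and $\|x_{k+1}-x_k\|\le\lambda_{\max}(x_k)a_k$. So they converge to a point $x^*\in\operatorname{int}\mathcal K$ with proximity zero. The second part of Lemma 3, summed over $k\ge1$, gives the last claim. □

### 4.3 Iteration Bound

**Theorem 2** *The algorithm in Fig. 1 stops after at most*
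$$\left\lceil\frac{576(1+4\kappa)}{\eta_0^2}\sqrt r\,\log\frac{\mu^0}{\bar\mu}\right\rceil$$
*iterations, at a strictly feasible pair with $\delta(x,s;\mu)\le\delta_0$. Either $\mu=\bar\mu$, or both of the following hold:*

(i) *some center $(x^*,s^*)$ with parameter in $[\bar\mu,\mu^0]$ has $\chi(x^*)>\chi_0$;*

(ii) *$\operatorname{gap}(x,s)\le\chi_0^{-1}\max_\nu\lambda_{\max}(x^{(\nu)})\lambda_{\max}(s^{(\nu)})$.*

*Proof* By Lemma 6, the proximity after a Newton step and an update of $\mu$ is at most
$$\frac{\delta_0/4+\theta\sqrt r}{1-\theta}\le\tfrac23\delta_0 .$$
So the algorithm is well defined, and it makes at most $\lceil\theta^{-1}\log(\mu^0/\bar\mu)\rceil$ iterations. This is the stated number.

Suppose that it stops with $\mu>\bar\mu$. Then $\eta(x)<\frac23\eta_0$, and at least one step was taken. Lemma 6, applied to the last step, gives a center with $\eta(x^*)<\frac79\eta_0$. This proves (i).

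If $\chi(x)\le\chi_0(1+\delta_0)/(1-\delta_0)$, the estimate in the proof of Lemma 3 would give $\eta(x)\ge\eta_0-2\delta_0\ge\frac23\eta_0$. So the reverse inequality holds. Since $s\succeq(1-\delta_0)\mu x^{-1}$, a block $\nu$ attaining $\chi(x)$ satisfies
$$\lambda_{\max}(x^{(\nu)})\lambda_{\max}(s^{(\nu)})\ge(1-\delta_0)\mu\chi(x)\ge(1+\delta_0)\mu\chi_0\ge\chi_0\operatorname{gap}(x,s).$$
This proves (ii). □

**Corollary 1** *Let a $\mu^0$-center be given, and suppose that $\lambda_{\max}(x)\lambda_{\max}(s)\le R$ at every center with $\mu\le\mu^0$. If $0<\varepsilon<\mu^0$ and $\varepsilon\ge5\tau^2R$, then a feasible pair with $\operatorname{gap}(x,s)\le\varepsilon$ is found in*
$$O\!\left((1+\kappa)\sqrt r\,\log\frac{2\mu^0}{\varepsilon}\right)$$
*iterations. The implied constant is absolute.*

*Proof* Take $\bar\mu=\frac45\varepsilon$ and $\chi_0=R/\bar\mu$. Then $\chi_0\ge1$ and $\tau\sqrt{\chi_0}\le\frac12$, so
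$$\sigma\rho(\chi_0)\le\frac{\frac12+\tau}{1+2\tau}=\frac12 .$$
Thus $\eta_0\ge\frac12$. A center with $\mu\in[\bar\mu,\mu^0]$ has $\chi(x)\le R/\mu\le\chi_0$, which excludes (i). The final gap is at most $(1+\delta_0)\bar\mu\le\varepsilon$. □

*Remark 1* For rational data on products of real semidefinite cones, and fixed $\kappa,\tau,\chi_0$, the method runs in polynomial time in the bit model. Indeed, $\theta$ may be rounded down and (6) is a rational system. After $k$ iterations we have $2^{-k}x^0\preceq x\preceq2^kx^0$ and $s\preceq2\mu x^{-1}$. Rounding $x$ to polynomially many bits and recomputing $s$ therefore changes $\delta$ and $\eta$ by less than the slack left in the proof of Theorem 2.

## 5 Optimality of the Bounds

We now show that neither $\chi_*(\tau)$ nor the order $\tau^2$ can be improved. For the class PPAD, see [18]. We write $\mathbb S^k$ for the real symmetric $k\times k$ matrices, with $X\circ Y=\frac12(XY+YX)$.

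### 5.1 A Common Framework for the Reductions

An instance of Pure-Circuit [19] has $m$ nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which lies in $\{0,1\}$. Both equal the input when the input lies in $\{0,1\}$.

The problem is PPAD-complete, even if every node is the input of exactly one gate [19, Corollary 2.3].

**Lemma 7** *Let $F(y)=Gy+b$, where $G\in\{0,\pm1\}^{m\times m}$ has at most two nonzero entries in each row and column, and $b_i\in\{0,\pm\frac12,1\}$. It is PPAD-hard to find $y$ such that*
$$\|y\|_\infty\le\tfrac54,\qquad F_i(y)\ge\tfrac14\Rightarrow y_i\le-\tfrac34,\qquad F_i(y)\le-\tfrac14\Rightarrow y_i\ge\tfrac34\quad(1\le i\le m). \tag{8}$$

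*Proof* For the output $i$ of a NOT gate with input $j$, take $F_i=y_j$. For the output of a NOR gate with inputs $j,k$, take $F_i=y_j+y_k+1$. For the two outputs of a PURIFY gate with input $j$, take $-y_j\pm\frac12$.

Read $y_i\ge\frac34$ as $1$, $y_i\le-\frac34$ as $0$, and other values as $\bot$. Whenever a rule prescribes the output $0$, we have $F_i\ge\frac14$. Whenever it prescribes $1$, we have $F_i\le-\frac14$. The two functions of a PURIFY gate differ by $1$, so one of them has absolute value at least $\frac12$. Hence (8) gives a valid assignment. □

Note that $\|G\|_2\le2$, so $y^T(3I+G)y>0$ for $y\ne0$.

Both reductions use the following data:

- a product $\mathcal J$ of copies of $\mathbb S^1$ and $\mathbb S^2$;
- a weight $d\in\operatorname{int}\mathcal K$ with $\lambda_{\max}(d)\le(1+4\tau)\lambda_{\min}(d)$;
- a linear map $B$ from a Euclidean space to $\mathcal J$, with adjoint $B^*$;
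- a matrix $M$ with positive definite symmetric part;
- a point $s^0\in\operatorname{int}\mathcal K$, and $x^0:=2(s^0)^{-1}$.

Define
$$\mathcal A:=BM^{-1}B^*L(d),\qquad q:=s^0-\mathcal A(x^0).$$
Then $(x^0,s^0)$ is a $2$-center. The equation $s=\mathcal A(x)+q$ is equivalent to
$$s=s^0+By,\qquad My=B^*\big(d\circ(x-x^0)\big), \tag{9}$$
where the second equation defines $y$ from $x$.

**Lemma 8** *The map $\mathcal A$ has the $P_*(\tau,\tau)$ property. Regard $\mathcal J$ as the block diagonal matrices in $\mathbb S^r$, and let $\Pi$ be the orthogonal projection onto $\mathcal J$. Then $\mathcal A\Pi$ has the $P_*(\tau,\tau)$ property on $\mathbb S^r$, and the two problems have the same centers. If $(X,s)$ is feasible over $\mathbb S^r$, then $(\Pi X,s)$ is feasible over $\mathcal J$, with no larger gap or proximity.*

*Proof* With $w=B^*L(d)u$, we have $\langle d,u\circ\mathcal A(u)\rangle=w^TM^{-1}w\ge0$. For $U\in\mathbb S^r$, the matrix $d\circ\mathcal A(\Pi U)$ is block diagonal, so
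$$\langle d,U\circ\mathcal A(\Pi U)\rangle=\langle d,\Pi U\circ\mathcal A(\Pi U)\rangle\ge0 .$$
In both algebras, $d/\lambda_{\min}(d)$ satisfies (3) with $\kappa=\tau$.

Every slack $s$ is block diagonal, and so is $\mu s^{-1}$ when it exists. Hence the centers agree.

The matrices $X^{1/2}sX^{1/2}$ and $s^{1/2}Xs^{1/2}$ have the same eigenvalues. Replacing $X$ by $\Pi X$ applies $\Pi$ to the second matrix. This increases neither its largest eigenvalue nor its distance from $\mu I$. □

### 5.2 Sharpness of the Threshold

Let $\tau>0$ and $\ell>\sqrt{\chi_*(\tau)}$. Put
$$\gamma:=\tau\left(\ell+\tfrac1\ell\right)-(1+2\tau).$$
Then $\gamma=(1+2\tau)(\sigma\rho(\ell^2)-1)>0$. With $u=(\ell,1)^T$, define
$$D:=\begin{pmatrix}1+2\tau&-2\tau\\-2\tau&1+2\tau\end{pmatrix},\qquad E:=\frac{uu^T}{2\ell},\qquad S(t):=\begin{pmatrix}\ell&0\\0&1/\ell\end{pmatrix}-tE .$$
The eigenvalues of $D$ are $1$ and $1+4\tau$.

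**Lemma 9** *The matrix $S(t)$ is positive definite exactly when $t<1$. In that case*
$$\min\{1,1-t\}\,S(0)\preceq S(t)\preceq\max\{1,1-t\}\,S(0),\qquad\langle E,D\circ S(t)^{-1}\rangle=-\frac{\gamma}{1-t}.$$

*Proof* Let $\bar u:=S(0)^{-1}u=(1,\ell)^T$. Since $u^T\bar u=2\ell$, the matrix $S(0)^{-1/2}ES(0)^{-1/2}$ is a rank-one orthogonal projection. This gives the first two claims. Also $S(t)\bar u=(1-t)u$. Hence
$$\langle E,D\circ S(t)^{-1}\rangle=\frac{u^TD\bar u}{2\ell(1-t)}=\frac{2\ell(1+2\tau)-2\tau(\ell^2+1)}{2\ell(1-t)}=-\frac\gamma{1-t}.\qquad\square$$

For a scalar slack $1-t$ with weight $1$, the corresponding expression is $+1/(1-t)$. So barrier terms of both signs are available, and partial fractions let us prescribe the centering equations.

**Theorem 3** *Fix a rational $\tau>0$ and a number $\chi_0>\chi_*(\tau)$. Consider rational instances of (1) over $\mathbb S^r$ such that*

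(a) *$\mathcal A$ has the $P_*(\tau,\tau)$ property and a $2$-center is given;*

(b) *for every $\mu\in[1,2]$ a $\mu$-center exists, and every such center has $\chi(x)\le\chi_0$.*

*It is PPAD-hard to find a strictly feasible pair with $\delta(x,s;1)\le\frac12$. The same holds over products of copies of $\mathbb S^1$ and $\mathbb S^2$.*

*Proof* Let $(G,b)$ be as in Lemma 7. Choose a rational $\ell>1$ and an integer $T\ge20$ such that, with $t_0:=5/(4T)$,
$$\chi_*(\tau)<\ell^2,\qquad\ell^2\,\frac{1+t_0}{1-t_0}\le\chi_0 . \tag{10}$$

*Construction.* Put
$$\pi_i(t):=t^{13}-3t-b_i,\qquad Q(t):=\prod_{j=1}^7\left(1-\frac{t^2}{j^2T^2}\right).$$
Since $\deg\pi_i<\deg Q$, there are rational numbers $w_{ia}$ with
$$\frac{\pi_i(t)}{Q(t)}=\sum_{a\in\{\pm T,\dots,\pm7T\}}\frac{w_{ia}}{a-t}.$$
They belong to a finite set that does not depend on the instance. Also $w_{i,\pm T}\ne0$, because $\pi_i(\pm T)\ne0$. Let $\Lambda$ be a large positive integer, fixed below, such that all $\Lambda w_{ia}$ and $\Lambda w_{ia}/\gamma$ are integers.

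For each pair $(i,a)$, introduce the following blocks.

- If $w_{ia}>0$, take $\Lambda w_{ia}$ scalar blocks with slack $1-y_i/a$ and weight $1$.
- If $w_{ia}<0$, take $\Lambda|w_{ia}|/\gamma$ blocks $\mathbb S^2$ with slack $S(y_i/a)$ and weight $D$.

This defines $s^0$, $B$ and $d$. Take $M=\Lambda(3I+G)$. The slack $s=s^0+By$ is positive definite exactly when $\|y\|_\infty<T$, and then $0<Q(y_i)\le1$.

*The centering equations.* By Lemma 9,
$$B^*(d\circ s^{-1})_i=-\Lambda\sum_a\frac{w_{ia}}{a-y_i}=-\Lambda\frac{\pi_i(y_i)}{Q(y_i)}.$$
In particular, $B^*(d\circ x^0)=2\Lambda b$. Define
$$H_i(y,\mu):=\mu\pi_i(y_i)+Q(y_i)\,(3y+Gy+2b)_i .$$
The second equation of (9) is then equivalent to
$$H_i(y,\mu)=\frac{Q(y_i)}{\Lambda}\,B^*\big(d\circ(x-\mu s^{-1})\big)_i\qquad(1\le i\le m). \tag{11}$$
So the $\mu$-centers correspond to the zeros of $H(\cdot,\mu)$ with $\|y\|_\infty<T$.

Let $\mu\in[1,2]$ and $|y_i|=\|y\|_\infty=:Y\in[\frac54,T)$. Then
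$$\operatorname{sign}(y_i)H_i(y,\mu)\ge\mu(Y^{13}-3Y-1)-(5Y+2)\ge Y^{13}-8Y-3>1 . \tag{12}$$
By the Poincaré–Miranda theorem on $[-\frac54,\frac54]^m$, a $\mu$-center exists. By (12), every $\mu$-center has $\|y\|_\infty<\frac54$. Lemma 9 then places all eigenvalues of $s$, in all blocks, in the interval $[(1-t_0)/\ell,\,(1+t_0)\ell]$. Together with (10), this proves (b) over both $\mathcal J$ and $\mathbb S^r$. Property (a) follows from Lemma 8.

*Decoding.* By Lemma 8, it suffices to treat a pair over $\mathcal J$ with $\delta(x,s;1)\le\frac12$. In each block,
$$x^{(\nu)}-(s^{(\nu)})^{-1}=(s^{(\nu)})^{-1/2}Z_\nu(s^{(\nu)})^{-1/2},\qquad\sum_\nu\|Z_\nu\|^2\le\tfrac14 .$$
A block attached to the index $i$ satisfies
$$\lambda_{\min}(s^{(\nu)})\ge\frac{1-|y_i|/T}{\ell}\ge\frac{Q(y_i)}{2\ell}.$$
Its contribution to the right-hand side of (11) therefore has absolute value at most $C_1\|Z_\nu\|/\Lambda$. At most $C_2\Lambda$ blocks are attached to $i$. Here $C_1$ and $C_2$ depend only on $\tau,\ell,T$. By the Cauchy–Schwarz inequality,
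$$|H_i(y,1)|\le C_1\sqrt{C_2/\Lambda}.$$
Fix $\Lambda$ so that this is at most $\frac1{100}$. Then $\Lambda$ is a constant, and $r=O(m)$.

By (12), $\|y\|_\infty<\frac54$. Hence $0\le1-Q(y_i)\le3/T^2$ and $|(3y+Gy+2b)_i|\le9$. Since
$$y_i^{13}+F_i(y)=H_i(y,1)+(1-Q(y_i))(3y+Gy+2b)_i,$$
we obtain $|y_i^{13}+F_i(y)|\le\frac1{100}+\frac{27}{400}<\frac18$. If $F_i(y)\ge\frac14$, then $y_i^{13}\le-\frac18$, so $y_i\le-\frac34$. The case $F_i(y)\le-\frac14$ is symmetric. Thus $y$, which is computed from $x$ by (9), satisfies (8). □

*Remark 2* Take $m=1$, $G=0$ and $b=0$. Then $H(\cdot,2)$ is odd, has negative derivative at $0$, and is positive at $\frac54$. So there are at least three $2$-centers with $\chi(x)\le\chi_0$. The constant in Proposition 1 is therefore sharp, with no complexity assumption.

### 5.3 Sharpness of the Accuracy

Theorem 3 concerns the computation of centers. The next result allows any feasible output.

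**Theorem 4** *There are absolute constants $c>0$ and $R_0$ with the following property. Let $\tau\in(0,1]$ be rational. Consider rational instances of (1) over $\mathbb S^r$ such that*

(a) *$\mathcal A$ has the $P_*(\tau,\tau)$ property and $(2e,e)$ is a $2$-center;*

(b) *for every $\mu\in(0,2]$ a $\mu$-center exists, and every such center has $\lambda_{\max}(x)\lambda_{\max}(s)\le R_0$.*

*It is PPAD-hard to find a feasible pair with $\operatorname{gap}(x,s)\le c\tau^2R_0$. The same holds over products of copies of $\mathbb S^1$ and $\mathbb S^2$.*

*Proof* Let $h\in(0,\frac1{20}]$ be a rational absolute constant, fixed at the end. All $O$-terms have absolute constants, independent of $h$, $\tau$ and $m$.

*Construction.* Put $\alpha:=h\tau$ and $\Lambda:=\alpha^2h^2/12$. In this proof, let
$$D:=\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix},\qquad E:=\begin{pmatrix}1&-\alpha/4\\-\alpha/4&0\end{pmatrix},\qquad e_2:=\begin{pmatrix}0\\1\end{pmatrix}.$$
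For each index $i$ of an instance $(G,b)$, use three parameters $y_i,y_i^+,y_i^-$ and five blocks.

- Three scalar blocks have variables $z_1,z_2,z_3$, weight $1$, and slacks $1+y_i$, $1-y_i$ and $1+\frac12\Lambda b_iy_i$.
- Two blocks $\mathbb S^2$ have variables $X_\pm$, weight $D$, and slacks $S_\pm=I\pm hy_iE+y_i^\pm e_2e_2^T$.

Let $M$ be block diagonal, equal to $\Lambda(3I+G)$ on the $y_i$ and to the identity on the $y_i^\pm$. We have $s^0=e$ and $(1+\alpha)/(1-\alpha)\le1+4\tau$. So (a) follows from Lemma 8, and by the same lemma we may work over $\mathcal J$.

With $f_\pm:=\langle E,D\circ X_\pm\rangle$, the second equation of (9) reads
$$y_i^\pm=(D\circ X_\pm)_{22}-2, \tag{13}$$
$$\Lambda\big(3y_i+F_i(y)\big)=h(f_+-f_-)+z_1-z_2+\tfrac12\Lambda b_iz_3 . \tag{14}$$

*One matrix block.* Consider a feasible pair with gap at most $g$, where $g\le2$. The scalar slacks force $|y_i|\le1$. Fix one matrix block, drop its subscript, and write
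$$t:=\pm hy_i,\qquad\varphi:=-\frac{\alpha t}{4(1+t)},\qquad w:=\begin{pmatrix}1\\\varphi\end{pmatrix},\qquad X=\begin{pmatrix}p&k\\k&\xi\end{pmatrix}.$$
Then $S=(1+t)ww^T+ve_2e_2^T$ for some $v\ge0$. Put $p':=w^TXw\ge0$ and $k':=w^TXe_2$. We have
$$k=k'-\varphi\xi,\qquad p=p'-2\varphi k'+\varphi^2\xi,\qquad k'^2\le p'\xi . \tag{15}$$
The bound on the gap and equation (13) give
$$(1+t)p'+v\xi=\langle X,S\rangle\le2g,\qquad v+(1+t)\varphi^2=(1-\alpha\varphi)\xi+\alpha k'-1 . \tag{16}$$
Direct multiplication gives
$$f=\left(1-\tfrac14\alpha^2\right)p+\tfrac12\alpha k-\tfrac14\alpha^2\xi . \tag{17}$$

*Boundedness.* By (15) and (16), $p'\le8$ and $|k'|\le\sqrt{8\xi}$. Hence $v\ge\xi/2-\sqrt{8\xi}-2$. Since $v\xi\le4$, it follows that $\xi=O(1)$. Then $X$, $S$ and $f$ are $O(1)$.

Further, $z_3\le2g$ and $\min\{z_1,z_2\}\le g$, while (14) gives $z_1-z_2=O(1)$. So all blocks of $x$ and $s$ are $O(1)$. This gives the constant $R_0$.

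*Existence of centers.* Fix $\mu\in(0,2]$ and $(y_i)\in(-1,1)^m$, and impose $x=\mu s^{-1}$. Then $\xi=\mu/v$ and $k'=0$, so (13) becomes
$$v+(1+t)\varphi^2+1=(1-\alpha\varphi)\mu/v .$$
This has a unique positive root $v$, which is continuous for $|t|\le h$. After substituting it, all terms of (14) are bounded and continuous, except
$$z_1-z_2=\frac\mu{1+y_i}-\frac\mu{1-y_i}.$$
This term tends to $\mp\infty$ as $y_i\to\pm1$. The Poincaré–Miranda theorem on a slightly smaller cube gives a solution of (14). This completes the proof of (b).

*Decoding.* Now take $g=\alpha^2h^4=h^6\tau^2$. We have $\varphi=-\frac14\alpha t+O(\alpha h^2)=O(\alpha h)$. By (15) and (16),
$$p'=O(\alpha^2h^4),\qquad k'=O(\alpha h^2),\qquad\xi=1+v+O(\alpha^2h).$$
For small $h$ this gives $\xi\ge\frac12$. Hence $v=O(\alpha^2h^4)$ and $\xi=1+O(\alpha^2h)$. By (15),
$$k=\tfrac14\alpha t+O(\alpha h^2),\qquad p=O(\alpha^2h^2).$$
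Since $\alpha\le h$, equation (17) yields
$$f=-\tfrac14\alpha^2+\tfrac18\alpha^2t+O(\alpha^2h^2).$$
Subtracting the two blocks, we get $h(f_+-f_-)=3\Lambda y_i+O(\Lambda h)$. This cancels the term $3\Lambda y_i$ in (14) and leaves
$$\Lambda F_i(y)=z_1-z_2+O(\Lambda h).$$

Fix $h$ so small that the last error is at most $\Lambda/8$ in absolute value. If $F_i(y)\ge\frac14$, then $z_1\ge\Lambda/8$, so
$$1+y_i\le8g/\Lambda=96h^2\le\tfrac14 .$$
If $F_i(y)\le-\frac14$, the same argument with $z_2$ gives $1-y_i\le\frac14$. Thus $(y_i)$ satisfies (8), and we may take $c=h^6/R_0$. □

On the instances of Theorem 4, Corollary 1 reaches the gap $5\tau^2R_0$ in $O(\sqrt r\log(2/\tau))$ iterations. The two accuracies differ by the absolute factor $5/c$.

## 6 Concluding Remarks

The Cartesian case $\tau=0$ is the only member of the family $P_*(\kappa,\tau)$ in which arbitrary accuracy can be guaranteed in polynomial time on all symmetric cones, unless PPAD is solvable in polynomial time. For $\tau>0$, one number $\chi_*(\tau)$ marks the limit of both guaranteed uniqueness of centers and efficient recentering. For $\tau\le1$, the accuracy that Newton's method attains there is optimal in the worst case, up to a constant factor.

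Three questions remain open. First, we have not treated the boundary case $\chi_0=\chi_*(\tau)$. Second, the best constant between Corollary 1 and Theorem 4 is unknown, and a method that leaves the central path might gain a constant factor. Third, Theorem 4 concerns the gap (5). For the average gap $\langle x,s\rangle/r$, it gives hardness only at accuracy of order $\tau^2/r$.
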